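# The Dynamic Generalized Covariance Measure Holds Its Level in Every Dimension and Under Arbitrary Nonstationarity

Claude

*Autonomous unpublished manuscript*

## Abstract

The dynamic generalized covariance measure (dGCM) of Wieck-Sosa, Haddad, and Ramdas tests conditional independence from one realization of a nonstationary time series. Its known level guarantee allows at most $O(n^{1/6})$ residual products. It also restricts how quickly the process may change, and it applies only after the critical value has been enlarged by two offsets.

We show that the unmodified test, with any fixed $\ell_p$ norm, $2\le p<\infty$, has uniformly asymptotic level under coordinatewise conditions on the errors. The number of residual products, their correlations, and the nonstationarity are unrestricted. Given enough moments and cubic decay of dependence, every lag window $n^\zeta$ with $1/3<\zeta<1$ is admissible. For a suitable window, the size is asymptotically exact up to dimension $n^{2/3-\delta}$. The exponents $1/3$ and $2/3$ cannot be improved.

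## 1 Introduction

Conditional independence (CI) cannot be tested unless the null hypothesis is restricted [SP20]. The generalized covariance measure of Shah and Peters [SP20] restricts it by asking that two regression functions be estimable. Wieck-Sosa, Haddad, and Ramdas [WHR25] carried this idea to a single nonstationary time series. Their dGCM statistic is the largest $\ell_p$ norm reached by the partial sums of $D$ residual products. It is calibrated by a multiplier bootstrap with lag window $L$, of the type introduced by Zhou [Zho13].

**The existing guarantee.** Theorem 3.1 of [WHR25] gives uniformly asymptotic Type-I error control. Its proof uses the strong approximation of Mies and Steland [MS23], and it has four restrictions:

- The dimension is $O(n^{1/6})$ at best, or $O(n^{1/8})$ in the revised version.
- The mechanism generating the error products must have controlled total variation in time.
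- The regression errors must decay faster than $D^{-5/2}$.
- Both the quantile level and the critical value receive offsets. Mies and Steland leave the exact size of such tests open.

**Limitations of the existing literature.** For the full sum of a nonstationary series, Liu, Yang, and Zhou [LYZ25] obtain Gaussian approximations up to dimension about $n^{2/5}$ on convex sets and $n^{1/2}$ in Wasserstein distance. Approximations on rectangles [CCK17; ZC18] allow far larger dimensions, but concern the $\ell_\infty$ norm. Giessing and Fan [GF20] treat $\ell_p$ statistics of independent data under conditions linking the dimension and the covariance.

Shi and Shah [SS26] give a time series CI test that accommodates stable full-sample regressions, in fixed dimension. Zhang [Zha26] tests unconditional independence in dimension $O(n)$, using a modified quadratic statistic and moment bounds on all linear combinations. Finally, the wild bootstrap can be inconsistent for sums of squares when the covariance is arbitrary [WX22]. A guarantee in every dimension therefore needs an argument other than bootstrap consistency.

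**Our contribution.** Theorem 3.1 below removes the restrictions on dimension and nonstationarity, and it removes both offsets. In the regression rates, the dimension enters only through $\min(D,n/L)$. The theorem requires a lower bound on each coordinate's variance, a level below $1/2$, and more than $p$ moments. Proposition 4.1 shows that its exponents are sharp. Theorem A.1 covers $p=\infty$ and degenerate variances, and it recovers the conclusion of [WHR25].

**Ideas taken from earlier work.** Ehrhard's inequality [Ehr83] implies that independent symmetric noise raises the upper quantiles of a convex function of a Gaussian vector; see Fogarty [Fog26] for a general statement. Our interpolation arguments adapt the resampling method and the second-order Poincaré method of Chatterjee [Cha08; Cha09], together with the smooth maximum used in [CCK17]. Lemma B.1 follows Liu, Xiao, and Wu [LXW13].

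**Paper outline.** Section 2 describes the test and the main ideas. Section 3 states the assumptions and the main result, and Section 4 shows sharpness. Section 5 lists open questions. Section A contains the extension, Section B the auxiliary theory, and Section C the proofs.

## 2 The Dynamic Generalized Covariance Measure (dGCM)

### 2.1 Setting and notation

Let $j\in[D]$ enumerate the dimension/time-offset tuples being tested. We number the observed times $t=2-L,\dots,n$, so that $n$ is the number of terms in the statistic. The integers $D$ and $L$ are deterministic and depend on $n$. Put
$$M=n/L,\qquad D_*=\min(D,M).$$

We write $\operatorname{avg}_j=D^{-1}\sum_j$ and use normalized norms:
$$|x|_p=(\operatorname{avg}_j|x_j|^p)^{1/p},\qquad \langle x,x'\rangle=\operatorname{avg}_jx_jx'_j.$$
This normalization does not change the test. The $L^r$ norm of a random variable is $\|\cdot\|_r$. For collections of distributions $\mathcal P_n$, the symbol $o_{\mathcal P}$ denotes convergence in probability uniformly over $P\in\mathcal P_n$.

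### 2.2 The null hypothesis and the test

The null hypothesis is $X_{tj}\perp\!\!\!\perp Y_{tj}\mid Z_t$ for all $t$ and $j$. Write
$$X_{tj}=f_{tj}(Z_t)+\varepsilon_{tj},\qquad Y_{tj}=g_{tj}(Z_t)+\xi_{tj},$$
where $f_{tj}$ and $g_{tj}$ are the conditional means. Under the null, the error products $R_{tj}=\varepsilon_{tj}\xi_{tj}$ have mean zero. Let $\hat R_{tj}$ be the corresponding products of residuals.

Let $e_1,\dots,e_n$ be standard normal multipliers, independent of each other and of everything else. For an $\mathbb R^D$-valued sequence $V$, define
$$S_k(V)=\frac1{\sqrt n}\sum_{t=1}^kV_t,\qquad B_t(V)=\frac1{\sqrt L}\sum_{s=t-L+1}^tV_s,\qquad S_k^*(V)=\frac1{\sqrt n}\sum_{t=1}^ke_tB_t(V),$$
$$T(V)=\max_{k\le n}|S_k(V)|_p,\qquad T^*(V)=\max_{k\le n}|S^*_k(V)|_p .$$
Write $\mathbb E^*$ for expectation over the multipliers, and let $\hat q$ be the conditional $(1-\alpha)$-quantile of $T^*(\hat R)$. The test rejects when $T(\hat R)>\hat q$. This is Algorithm 1 of [WHR25] with the exact conditional quantile, as in their theorem.

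### 2.3 Main ideas of our work

On the scale of $T^p$, the bootstrap law differs from the null law in three ways.

1. The lag window causes a bias of order $1/L$.
2. The multipliers add nearly Gaussian noise of order $M^{-1/2}$.
3. The whole bootstrap law is translated by a data-dependent amount $U=O_P(M^{-1/2})$, which is correlated with the statistic.

The third effect matters when the covariance changes from one window to the next.

We construct a convex function $\Xi$ of a Gaussian vector such that $T^p-U$ is approximately distributed as $\Xi$. Conditionally on the data, $T^{*p}-U$ is approximately $\Xi$ plus independent Gaussian noise. By Ehrhard's inequality, this noise can only raise the critical value. The bias is negligible when $1/L\ll D_*^{-1/2}$, which holds in every dimension when $L\gg n^{1/3}$.

## 3 Assumptions and the Main Theoretical Result

### 3.1 Nonstationary error processes

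Let $(\eta_t)_{t\in\mathbb Z}$ be independent random elements. A superscript $(s)$ means that $\eta_s$ has been replaced by an independent copy, as in Wu [Wu05]. The constants below do not depend on $n$ or on $P\in\mathcal P_n$.

**Assumption 3.1 (Moments and temporal dependence).** *Each $R_t$ is a centered measurable function of $(\eta_s)_{s\le t}$. There are $q>4$, $\beta>2$, and $\Theta<\infty$ such that, for all $t$, $j$, and $i\ge0$,*
$$\|R_{tj}\|_q\le\Theta,\qquad \|R_{tj}-R_{tj}^{(t-i)}\|_q\le\Theta(1+i)^{-\beta}.$$

The function defining $R_t$ may change arbitrarily with $t$. Assumption 3.5 of [WHR25] imposes these bounds with $\beta>3$.

**Assumption 3.2 (Nondegenerate coordinates).** *There is $c_0>0$ such that $\operatorname{Var}(S_n(R)_j)\ge c_0$ for all $j$.*

The covariance matrix may be singular, and the variances may vanish over long stretches of time.

### 3.2 Prediction processes

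The regressions enter our result only through
$$\rho_n=T(\hat R-R)+\mathbb E^*T^*(\hat R-R).$$
To bound this quantity, let $w^f_{tj}$ and $w^g_{tj}$ be the prediction errors $f_{tj}-\hat f_{tj}$ and $g_{tj}-\hat g_{tj}$ at $Z_t$. Put
$$\delta^f=\max_j\Big(\frac1n\sum_t\|w^f_{tj}\|_p^2\Big)^{1/2},\qquad \delta^{fg}=\frac1n\sum_t\mathbb E\big|(w^f_{tj}w^g_{tj})_j\big|_p,$$
and define $\delta^g$ like $\delta^f$.

**Proposition 3.1 (Rate double robustness).** *Let $2\le p<\infty$. Suppose $\varepsilon_{tj}=\sum_{i\ge0}\varepsilon_{tji}$, where for each $(j,i)$ there is a filtration $(\mathcal G_t)$ such that:*

- *$(\varepsilon_{tji})_t$ is a martingale difference sequence;*
- *$w^g_{tj}$ is $\mathcal G_{t-1}$-measurable;*
- *$\mathbb E(|\varepsilon_{tji}|^p\mid\mathcal G_{t-1})\le\vartheta_i^p$, with $\sum_i\vartheta_i\le\Theta$.*

*Suppose the same holds for $(\xi,w^f)$. Then*
$$\mathbb E\rho_n\le C_{p,\Theta}\,(\delta^f+\delta^g+\sqrt n\,\delta^{fg}).$$

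The hypothesis covers sequential fitting with martingale difference errors, using only $i=0$. It also covers full-sample fitting when $\varepsilon$ is conditionally centered, has summable conditional dependence, and is driven by inputs $\eta^\varepsilon$ independent of $(Y,Z)$. In that case take $\mathcal G_t=\sigma(Y,Z,\eta^\varepsilon_s:s\le t-i)$.

### 3.3 Main theoretical result for dGCM

For $2\le p<q$, define
$$\gamma=2\Big(\frac{2p}{q-p}+\frac{\beta+1}{\beta-1}\Big)^{-1}.$$

**Theorem 3.1.** *Fix $p\in[2,q)$ and $\alpha\in(0,1/2)$. Let $\mathcal P_n$ be collections of null distributions satisfying Assumptions 3.1 and 3.2. Suppose that, for some $\delta>0$,*
$$M\ge n^\delta,\qquad D_*\le n^{-\delta}\min(L^2,n^\gamma),\qquad \rho_n=o_{\mathcal P}(D_*^{-1/2}).\tag{1}$$

*(a) The test has uniformly asymptotic level:*
$$\limsup_{n\to\infty}\sup_{P\in\mathcal P_n}\mathbb P_P\big(T(\hat R)>\hat q\big)\le\alpha .$$

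*(b) If $D=o(M)$, then $\sup_{P\in\mathcal P_n}|\mathbb P_P(T(\hat R)>\hat q)-\alpha|\to0$.*

*(c) In every dimension, if $a_n\in(0,1)$ and $a_n\sqrt M\to\infty$, then*
$$\liminf_{n\to\infty}\inf_{P\in\mathcal P_n}\mathbb P_P\big(T(\hat R)>(1-a_n)\hat q\big)\ge\alpha .$$

Since $D_*\le M$, the first two conditions in (1) hold **for every sequence $D$** when
$$L\asymp n^\zeta,\qquad \max(1/3,\,1-\gamma)<\zeta<1 .$$
This range is never empty. It is all of $(1/3,1)$ when $\beta\ge3$ and $q\ge3p$. In that case, part (b) with $L\asymp n^{1/3}$ gives exact size for $D\le n^{2/3-\delta}$. Part (c) says that any excess in the critical value is of relative order at most $M^{-1/2}$.

Under Proposition 3.1, the last condition in (1) follows from
$$\delta^f+\delta^g=o(D_*^{-1/2}),\qquad \delta^{fg}=o\big((nD_*)^{-1/2}\big),$$
uniformly over $\mathcal P_n$. As $\zeta\uparrow1$, these rates approach the orders $o(1)$ and $o(n^{-1/2})$ familiar from the univariate iid test, however large $D$ is.

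## 4 Sharpness of the Window and Dimension Conditions

**Proposition 4.1.** *Let $p=2$, $\alpha\in(0,1/2)$, and $L=o(n)$. In each case below there are null distributions satisfying Assumptions 3.1 and 3.2, with bounded stationary errors and known regression functions, that have the stated property.*

*(a) If $L^2=o(D_*)$, the rejection probability tends to one.*

*(b) If $M=o(D)$, the rejection probability tends to zero.*

Thus no window $L=o(n^{1/3})$ is valid in every dimension. Moreover, if $D/n^{2/3}\to\infty$, then one of the two cases applies along a subsequence. Indeed, $M\gtrsim D$ then forces $L^2=o(n^{2/3})=o(D_*)$. So beyond dimension $n^{2/3}$, no window $L=o(n)$ gives uniformly exact size.

## 5 Future Work

Our results concern deterministic windows. It would be useful to know whether the minimum volatility rule used in [WHR25] selects windows in the admissible range. We do not claim that $\gamma$ is optimal when few moments exist. We also leave open the largest admissible dimension when $p$ grows with $n$ or $p=\infty$.

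## A Extensions

The cases excluded from Theorem 3.1 can be handled by a coarser argument, in the spirit of [CCK17; ZC18]. It also needs no condition on the nonstationarity.

**Theorem A.1.** *Fix $p\in[2,\infty]$, $\alpha\in(0,1)$, and $\beta>2$, and let $L\le n$. Suppose that each $R_t$ is a centered function of $(\eta_s)_{s\le t}$ and that, uniformly over $\mathcal P_n$,*
$$\big\||R_t|_\infty\big\|_4\le\Lambda,\qquad \big\||R_t-R_t^{(t-i)}|_\infty\big\|_4\le\Lambda(1+i)^{-\beta},$$
*where $\Lambda$ may depend on $n$. Put $\ell=\log(nD)$, and let $\tau>0$, also depending on $n$, satisfy*
$$\ell^3(\Lambda/\tau)^2(L^{-1}+M^{-1/2})\to0,\qquad \rho_n=o_{\mathcal P}(\tau).\tag{2}$$
*Then $\limsup_n\sup_{P\in\mathcal P_n}\mathbb P_P(T(\hat R)>\hat q+\tau)\le\alpha$.*

*If also $p=\infty$, $\alpha<1/2$, $\tau\sqrt\ell\to0$, and Assumption 3.2 holds, then $\mathbb P_P(T(\hat R)>\hat q)\to\alpha$ uniformly.*

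To compare with Theorem 3.1 of [WHR25], take $\Lambda\asymp D^{1/q}$ and $\tau=\tau_nD^{-1/p}$, where $\tau_n$ is their offset. Their condition (13) forces $x:=D\tau_n^{-2}=o(L^{1/2}\wedge M^{1/4})$. Since $(\Lambda/\tau)^2\lesssim x^{3/2}$ and their $L$ is a power of $n$, the first part of (2) holds.

Step 1.2 of their proof bounds interval sums of the cross terms in $L^2$. Using that bound in Subsection C.2, together with their regression rates and $|\cdot|_p\le D^{1/2-1/p}|\cdot|_2$, gives $\rho_n=o_{\mathcal P}(\tau)$. Their conclusion then follows without the total variation assumption and without the offset in the quantile level.

## B Auxiliary Theory

A $D\times D$ matrix $A$ is treated as a kernel, so that
$$(Ax)_j=\operatorname{avg}_lA_{jl}x_l,\qquad \operatorname{tr}A=\operatorname{avg}_jA_{jj},\qquad \langle A,A'\rangle=\operatorname{avg}_{j,l}A_{jl}A'_{jl}.$$
Thus $\|A\|_F$ and $\|A\|_{\rm op}$ are the usual norms of $A/D$. Covariance matrices have their usual entries. By Cauchy–Schwarz, applied with an independent copy of $(x,x')$,
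$$\|\operatorname{Cov}(x,x')\|_F^2\le\|\operatorname{Cov}x\|_F\,\|\operatorname{Cov}x'\|_F.\tag{3}$$

From now on $g,g'$ denote independent standard Gaussian vectors. On their space we use the ordinary Euclidean structure, with trace $\operatorname{Tr}$. The letter $N$ denotes an independent standard normal variable, and $y_\Xi(u)$ is the $u$-quantile of a random variable $\Xi$.

We use four standard facts, for fixed $r\ge2$.

- *Poincaré inequality:* $\|f(g)-\mathbb Ef(g)\|_r\lesssim\||\nabla f(g)|\|_r$.
- *Covariance identity:* $\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\mathbb E\,\nabla f_1(g)\cdot\nabla f_2(zg+\sqrt{1-z^2}g')\,dz$.
- *Gaussian interpolation:* if $x^v\sim\mathcal N(0,C^v)$, then $\frac d{dv}\mathbb EH(x^v)=\frac12\sum_{a,b}\frac{dC^v_{ab}}{dv}\,\mathbb E\,\partial_{ab}H(x^v)$.
- *Efron–Stein moment inequality* [BBLM05]: if $A$ is a function of independent variables, and $A^{(c)}$ is obtained by resampling the $c$-th one, then $\|A-\mathbb EA\|_r\lesssim\|(\sum_c(A-A^{(c)})^2)^{1/2}\|_r$.

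### B.1 Moment inequalities

**Lemma B.1.** *Let $V_t$ be centered real functions of $(\eta_s)_{s\le t}$ in $L^r$, $r\ge2$, with $\|V_t-V_t^{(t-i)}\|_r\le\vartheta_i$. For every interval $I$ and every $m\ge-1$,*
$$\Big\|\max_k\Big|\sum_{t\in I,\,t\le k}\big(V_t-\mathbb E[V_t\mid\eta_{t-m},\dots,\eta_t]\big)\Big|\Big\|_r\le C_r\sqrt{|I|}\sum_{i>m}\vartheta_i .$$
*For $m=-1$ the conditional expectation is zero.*

**Proof of Lemma B.1:** The summand equals $\sum_{i>m}V_{t,i}$, where
$$V_{t,i}=\mathbb E[V_t\mid\eta_{t-i},\dots,\eta_t]-\mathbb E[V_t\mid\eta_{t-i+1},\dots,\eta_t].$$
We have $\|V_{t,i}\|_r\le\vartheta_i$. For fixed $i$, these are martingale differences in reversed time. Apply the inequalities of Doob and Burkholder, and sum over $i$. □

Orthogonality of the martingale projections onto $\sigma(\eta_s:s\le i)$ also gives, under Assumption 3.1,
$$|\operatorname{Cov}(R_{tj},R_{t'l})|\lesssim(1+|t-t'|)^{-\beta}.\tag{4}$$
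For $2\le p<\infty$ and any sequence $V$, we have
$$\|T(V)\|_p\le\max_j\big\|\max_k|S_k(V)_j|\big\|_p,\qquad \|T^*(V)\|_p\lesssim\max_j\Big(\frac1n\sum_t\|B_t(V)_j\|_p^2\Big)^{1/2}.\tag{5}$$
The second bound uses Doob's inequality conditionally on $V$, followed by Minkowski's inequality.

### B.2 Gaussian approximation for smooth functions

Let $\bar R_t$ be a centered function of $\eta_{t-m},\dots,\eta_t$, where $m\le L\le n$. For a random vector $V$, let $[\![V]\!]$ denote either $\max_j\|V_j\|_3$ or $\||V|_\infty\|_3$. Suppose that $[\![\bar R_t-\bar R_t^{(t-i)}]\!]\le\Lambda(1+i)^{-\beta}$ with $\beta>2$.

Let $\mathbf S$ stack the sums $n^{-1/2}\sum_{t\in I}\bar R_t$ over a family of intervals $I$. Let $\mathbf S^{\rm G}$ be an independent centered Gaussian vector with the same covariance, and put $\mathbf S^v=\sqrt v\,\mathbf S+\sqrt{1-v}\,\mathbf S^{\rm G}$.

Call $u$ a *local direction at $i$* if
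$$u_I=n^{-1/2}\sum_{t\in I,\ |t-i|\le2m}V_t,$$
where the $V_t$ depend only on the $\eta_l$ with $|l-i|\le2m$ and on independent copies of them. Write $\bar u_j=n^{-1/2}\sum_{|t-i|\le2m}|V_{tj}|$.

**Lemma B.2.** *Let $H$ be $C^3$ with polynomially bounded derivatives. Suppose that*
$$\mathbb E\big|\nabla^3H(x)[u,u',u'']\big|\le K[\![\bar u]\!][\![\bar u']\!][\![\bar u'']\!]$$
*whenever $u,u',u''$ are local directions at a common $i$ and $x=(1-z)\mathbf S^v+z(\mathbf S^v)^{(l)}$, with $v,z\in[0,1]$ and $|l-i|\le m$. Then $|\mathbb EH(\mathbf S)-\mathbb EH(\mathbf S^{\rm G})|\lesssim K\Lambda^3n^{-1/2}$.*

**Proof of Lemma B.2:** Gaussian integration by parts gives
$$2\frac d{dv}\mathbb EH(\mathbf S^v)=v^{-1/2}\,\mathbb E\,\nabla H(\mathbf S^v)\cdot\mathbf S-\mathbb E\,\nabla^2H(\mathbf S^v)\cdot\operatorname{Cov}\mathbf S.$$
Put $d_i=\mathbf S-\mathbf S^{(i)}$, $\tilde d_i=\mathbb E[d_i\mid\eta_s,s\le i]$, and $W_i=d_i\otimes\tilde d_i$. Then $\mathbf S=\sum_i\tilde d_i$ and $\operatorname{Cov}\mathbf S=\sum_i\mathbb EW_i$, and these sums have at most $3n$ terms. Both $d_i$ and $\tilde d_i$ are local directions of size $[\![\bar u]\!]\lesssim\Lambda n^{-1/2}$.

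Integrating out $\eta_i$ shows that $\mathbb E\,\nabla H((\mathbf S^v)^{(i)})\cdot\tilde d_i=0$. Taylor's formula therefore gives
$$v^{-1/2}\,\mathbb E\,\nabla H(\mathbf S^v)\cdot\tilde d_i=\mathbb E\,\nabla^2H(\mathbf S^v)\cdot W_i+O(K\Lambda^3n^{-3/2}).$$

It remains to replace $W_i$ by its mean. Regard $W_i$ as a function of the pairs $(\eta_l,\eta_l')$, $|l-i|\le m$, where $\eta'_l$ is the copy of $\eta_l$. Let $W_i^{[l]}$ be obtained by replacing all pairs with index above $l$ by fresh copies. Then $W_i^{[i+m]}=W_i$, while $W_i^{[i-m-1]}$ is independent of $\mathbf S^v$. Exchanging the $l$-th pair with its fresh copy shows that
$$\mathbb E\,\nabla^2H(\mathbf S^v)\cdot(W_i^{[l]}-W_i^{[l-1]})=\tfrac12\,\mathbb E\big[\nabla^2H(\mathbf S^v)-\nabla^2H((\mathbf S^v)^{(l)})\big]\cdot(W_i^{[l]}-W_i^{[l-1]}).$$

For $l\ne i$, the second difference of $\bar R_t$ in the inputs $i$ and $l$ vanishes when $t<i\vee l$. Otherwise its size is at most $2\Lambda(1+t-i\wedge l)^{-\beta}$. Hence resampling the $l$-th pair changes $d_i$ by a local direction of size $O(\Lambda n^{-1/2}(1+|i-l|)^{1-\beta})$. By Jensen's inequality the same is true of $\tilde d_i$. For $l=i$ these bounds are immediate.

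The last display is therefore $O(K\Lambda^3n^{-3/2}(1+|i-l|)^{1-\beta})$. Sum over $l$ and $i$, using $\beta>2$, and integrate over $v$. □

### B.3 Convex functions of Gaussian vectors

Say that $\Xi$ has *spread $d$* if, for all $1/2<u<u'<1$,
$$y_\Xi(u')-y_\Xi(u)\ge c(u,u')\,d,$$
where $c(u,u')>0$ does not depend on $n$.

**Lemma B.3.** *Let $\Xi$ be a finite convex function of a Gaussian vector.*

*(a) For $u\in[1/2,1)$ and $\sigma\ge0$, we have $y_{\Xi+\sigma N}(u)\ge y_\Xi(u)$.*

*(b) Suppose that for every $u\in(1/2,1)$ there are $u_0\in(0,u)$ and $c>0$, independent of $n$, with $y_\Xi(u)-y_\Xi(u_0)\ge cd$. Then $\Xi$ has spread $d$.*

*(c) Let $(G_k)$ be centered Gaussian with independent increments, and let $F$ be convex. If $F(G_n)$ has spread $d$, then so does $\max_{k_0\le k\le n}F(G_k)$.*

**Proof of Lemma B.3:** Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality states that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Applied to sublevel sets, it shows that $\psi(z)=y_\Xi(\Phi(z))$ is convex. This proves (b).

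For (a), represent $\Xi$ as $\psi(N')$ with $N'$ standard normal. Put $z=\Phi^{-1}(u)\ge0$, and let $a\ge0$ be a subgradient of $\psi$ at $z$. Then
$$\Xi+\sigma N\ge\psi(z)+a(N'-z)+\sigma N.$$
The $u$-quantile of the right side is $\psi(z)+z(\sqrt{a^2+\sigma^2}-a)\ge\psi(z)$.

For (c), convexity gives $\mathbb P(F(x+V)\ge F(x))\ge1/2$ for every symmetric $V$. Stopping at the first passage above $y$ yields Lévy's inequality,
$$\mathbb P\big(\max_kF(G_k)>y\big)\le2\,\mathbb P(F(G_n)>y).\tag{6}$$
Let $\Xi$ be the maximum and take $1/2<u_1<u$. Then $y_\Xi(2u_1-1)\le y_{F(G_n)}(u_1)$ and $y_\Xi(u)\ge y_{F(G_n)}(u)$. Now apply (b). □

**Lemma B.4.** *Let $F(x)=\operatorname{avg}_j\varphi(x_j)$, where $\varphi$ is $C^2$ and $\varphi''(x)\ge c\min(|x|,1)^{p-2}$. If $G\sim\mathcal N(0,Q)$ and $\min_jQ_{jj}\ge c$, then $F(G)$ has spread $s=\|Q\|_F$.*

**Proof of Lemma B.4:** Write $G_j=a_j\cdot g$, and put $\Pi=(2s)^{-1}\operatorname{avg}_ja_ja_j^\top$. The eigenvalues $\pi_i\ge0$ of $\Pi$ satisfy $\sum_i\pi_i^2=1/4$. Split $g=g_1+g_2$ into independent Gaussian vectors with covariances $I-\Pi$ and $\Pi$.

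The likelihood ratio of $g_1$ with respect to $g$ has second moment $\prod_i(1-\pi_i^2)^{-1/2}\le2$. Hence $\mathbb P(g\in E)\ge\mathbb P(g_1\in E)^2/2$ for every Borel set $E$.

Let $x_j=a_j\cdot g_1$ and $w_j=a_j\cdot g_2$. Then $\operatorname{Var}x_j\ge c/2$ and $\operatorname{avg}_j\operatorname{Var}w_j=s/2$. The set of $v\in[0,1/2]$ with $|x_j+vw_j|\ge|x_j|/4$ has measure at least $3/10$. Taylor's formula therefore gives
$$F(G)\ge F(x)+\langle\varphi'(x),w\rangle+c'\operatorname{avg}_j\min(|x_j|,1)^{p-2}w_j^2 .$$

Fix $u>1/2$ and $\vartheta>0$ with $1/2-2\vartheta>1-u$. For a small $c''>0$, each summand in the last average is below $c''\operatorname{Var}w_j$ with probability at most $\vartheta/2$. Apply Markov's inequality to the fraction of such indices, weighted by $\operatorname{Var}w_j$. It shows that the last term is at least $c'''s$ with probability at least $1-\vartheta$. The linear term is nonnegative with probability at least $1/2$.

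With $y_0=y_{F(x)}(\vartheta)$, we conclude that
$$\mathbb P(F(G)\ge y_0+c'''s)\ge1/2-2\vartheta,\qquad \mathbb P(F(G)\le y_0)\ge\vartheta^2/2 .$$
Lemma B.3(b) applies with $u_0=\vartheta^2/2$. □

## C Proofs

It suffices to prove each uniform statement along an arbitrary sequence $P_n\in\mathcal P_n$.

### C.1 Proof of Theorem 3.1

We use a small exponent $\kappa\in(0,\delta/4)$ and the following conventions.

- $A\preccurlyeq B$ means $A\le Cn^{K\kappa}B$, where $K$ depends only on $p$ and $q$.
- $\iota$ denotes a factor $n^{-c}$, where $c>0$ does not depend on $\kappa$ and may change between occurrences.
- Moment orders $r$ are fixed and at least $2/\kappa$. A maximum over $O(n^2)$ indices therefore does not affect a $\preccurlyeq$ bound in $L^r$.

Only finitely many such estimates occur. We take $\kappa$ so small that every quantity shown to be $\preccurlyeq\iota$ tends to zero.

**Step 1 (Truncation and smoothing):** Put
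$$h_0=D_*^{-1/2},\qquad m=\lceil n^\kappa h_0^{-1/(\beta-1)}\rceil,\qquad b=\sqrt{nh_0}/m .$$
For large $n$, condition (1) gives
$$m\le\iota L,\qquad m^{1-\beta}+b^{1-q/p}=o(h_0),\qquad L^{-1}+M^{-1}\le\iota h_0,\qquad n^{-1/2}h_0^{-3/2}\le\iota.\tag{7}$$
The second relation uses $b\,h_0^{p/(q-p)}\gtrsim n^{1/2-\kappa}D_*^{-1/(2\gamma)}\to\infty$. The last uses $D_*^3\le n^{-\delta}L^2M^2=n^{2-\delta}$.

Define $\bar R_{tj}$ by taking $\mathbb E[R_{tj}\mid\eta_{t-m},\dots,\eta_t]$, clipping it to $[-b,b]$, and centering. Then $\bar R$ satisfies Assumption 3.1 with constant $2\Theta$.

The part removed by clipping is a 1-Lipschitz function that vanishes on $[-b,b]$. By the inequalities of Hölder and Markov, its $L^p$ dependence coefficients are $O(b^{1-q/p}(1+i)^{-\beta})$. Lemma B.1 and (5) thus show that $T(R-\bar R)$ and $T^*(R-\bar R)$ are $o_P(h_0)$. They also show that $T(\bar R)$ and $T^*(\bar R)$ are $O_P(1)$, and that Assumption 3.2 persists with a smaller constant.

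From now on $S_k$, $B_t$, and $S^*_k$ refer to $\bar R$. For deterministic weights $|w_t|\le1$, Bernstein's inequality on alternate blocks of length $m$ gives
$$\Big\|n^{-1/2}\sum_{t\in I}w_t\bar R_{tj}\Big\|_r\lesssim\sqrt{|I|/n}+\sqrt{h_0}.\tag{8}$$
Given the multipliers, $S^*_{kj}$ is a weighted sum whose weights are normal with variance at most one. Hence $\|S_{kj}\|_r+\|S^*_{kj}\|_r\lesssim\log n$.

Define
$$V_t=\operatorname{Cov}B_t,\qquad Q_k=\frac1n\sum_{t=1}^kV_t,\qquad \hat Q_k=\frac1n\sum_{t=1}^kB_t\otimes B_t,\qquad \Delta_k=\hat Q_k-Q_k .$$
Uniformly over entries,
$$\operatorname{Cov}(S_k,S_{k'})=Q_{k\wedge k'}+O(L^{-1}+M^{-1}).\tag{9}$$
Indeed, both sides are sums of $n^{-1}\operatorname{Cov}(\bar R_t,\bar R_{t'})$ with weights in $[0,1]$. Unless $t$ is within $2L$ of $1$ or of $k\wedge k'$, the two weights differ by at most $|t-t'|/L$. Now use (4).

In particular $Q_{n,jj}\asymp1$. The scale of the problem is
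$$h=s\vee h_0,\qquad\text{where } s=\|Q_n\|_F.$$
Since $D^{-1/2}\lesssim s\lesssim1$, we have $h\asymp s\vee M^{-1/2}$. We will often use that, for fixed $a\in(0,1]$,
$$M^{-1/2}h^a\le M^{-a/2}h\le\iota h.\tag{10}$$

Let $\varphi_0(0)=\varphi_0'(0)=0$ and $\varphi_0''(x)=p(p-1)\min(|x|,n^\kappa)^{p-2}$. Set
$$\varphi(x)=\mathbb E\,\varphi_0\big(x+(n^{-p\kappa}h)^{1/2}N\big),\qquad F(x)=\operatorname{avg}_j\varphi(x_j).$$
Let $\lambda=\min(1,p-2)$ for $p>2$, and let $\lambda=1$ for $p=2$. The function $\varphi$ is even and convex, and $\varphi''$ is $\lambda$-Hölder with constant $\preccurlyeq1$. Moreover,
$$\min(|x|,1)^{p-2}\lesssim\varphi''(x)\lesssim1+|x|^p,\qquad \varphi''\preccurlyeq1,\qquad |\varphi'''|\preccurlyeq h^{(\lambda-1)/2},\qquad |\varphi''''|\preccurlyeq h^{-1}.$$

We have $\sup|\varphi-\varphi_0|=o(h)$, and $\varphi_0(x)\le|x|^p$ with equality for $|x|\le n^\kappa$. The moment bounds after (8) and the condition on $\rho_n$ therefore give
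$$T(\hat R)^p=\max_kF(S_k)+o_P(h),\qquad T^*(\hat R)^p=\max_kF(S_k^*)+o_P(h).\tag{11}$$

Write $\Xi\approx\Xi'$ if the Lévy distance between the laws of $\Xi/h$ and $\Xi'/h$ tends to zero. For conditional laws, we require this in probability. The relation is transitive and is unaffected by $o_P(h)$ terms. It implies $y_\Xi(u)\le y_{\Xi'}(u')+o(h)$ for fixed $u<u'$.

To verify it, put $h'=n^{-\kappa}h$ and use the smooth maximum
$$\operatorname{sm}(z)=\frac{h'}{\log n}\log\sum_ke^{z_k(\log n)/h'},$$
which is within $h'$ of $\max_kz_k$. Let $\Psi_y(z)=\psi_0((\operatorname{sm}(z)-y)/h')$, where $\psi_0$ is smooth and decreasing, equals one on $(-\infty,0]$, and vanishes on $[1,\infty)$. For $i\le3$, the absolute values of the partial derivatives of $\Psi_y$ of order $i$ have sum $\preccurlyeq h^{-i}$. If $\sup_y|\mathbb E\Psi_y(z)-\mathbb E\Psi_y(z')|\to0$, then $\max_kz_k\approx\max_kz'_k$. All estimates below are uniform in $y$.

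**Step 2 (Gaussian estimates):** Let $x,x'$ be linear functions of $g$ with values in $\mathbb R^D$, whose covariances have Frobenius norm $\preccurlyeq h$. For a deterministic matrix $A$, put $J=\langle\varphi'(x),A\varphi'(x')\rangle$. For deterministic $u$, we claim that
$$|\mathbb EJ|\preccurlyeq h\|A\|_F,\qquad \|J-\mathbb EJ\|_r\preccurlyeq h\,(\|A\|_{\rm op}\|A\|_F)^{1/2},\tag{12}$$
$$\||\nabla_gF(x)|\|_r+\|F(x)-\mathbb EF(x)\|_r\preccurlyeq h,\qquad \|\langle u,\varphi''(x)-\mathbb E\varphi''(x)\rangle\|_r\preccurlyeq h^{\lambda/2}|u|_2.\tag{13}$$

Since $\varphi'$ is odd, the covariance identity gives
$$\mathbb E\,\varphi'(x_j)\varphi'(x'_l)=\operatorname{Cov}(x_j,x'_l)\,\chi_{jl},\qquad \chi_{jl}=\int_0^1\mathbb E\,\varphi''(x_j)\,\varphi''\big(zx_l'+\sqrt{1-z^2}\,x''_l\big)\,dz,\tag{14}$$
where $x''$ is an independent copy of $x'$. As $\chi_{jl}\preccurlyeq1$, inequality (3) gives the bound on $\mathbb EJ$. Likewise,
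$$\mathbb E|A\varphi'(x')|_2^2=\langle A^\top A,\operatorname{Cov}\varphi'(x')\rangle\preccurlyeq h\|A\|_{\rm op}\|A\|_F .$$

The maps $g\mapsto\varphi'(x)$ and $g\mapsto\varphi'(x')$ have Lipschitz constants $\preccurlyeq\sqrt h$ into $|\cdot|_2$. By the Poincaré inequality, $|A\varphi'(x')|_2$ therefore has $L^r$ norm $\preccurlyeq(h\|A\|_{\rm op}\|A\|_F)^{1/2}$. The same holds for $|A^\top\varphi'(x)|_2$. Since
$$|\nabla_gJ|\preccurlyeq\sqrt h\,\big(|A\varphi'(x')|_2+|A^\top\varphi'(x)|_2\big),$$
a second application proves (12).

Taking $x'=x$ and $A=\operatorname{Cov}x$ gives $J=|\nabla_gF(x)|^2$, which proves the first part of (13). The last function in (13) has Lipschitz constant $\preccurlyeq\sqrt h\,h^{(\lambda-1)/2}|u|_2$, which proves the second part.

**Step 3 (Localization in time and sample covariances):** Let $(G_k)$ be centered Gaussian with independent increments and $\operatorname{Cov}G_k=Q_k$. Put
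$$\mu_k=\mathbb EF(G_k),\qquad c_j=\mathbb E\varphi''(G_{nj})\asymp1,\qquad \langle A,A'\rangle_c=\operatorname{avg}_{j,l}c_jc_lA_{jl}A'_{jl}.$$
Let $\|\cdot\|_c$ be the corresponding norm. Let $(S^{\rm G}_k,B^{\rm G}_t)$ be centered Gaussian with the same joint covariance as $(S_k,B_t)$.

The $B_t$ with $t$ in one residue class modulo $2L$ are independent, and $\|B_{tj}\|_q\lesssim1$. Applying the inequalities of Doob and Burkholder within each class gives
$$\big\|\max_k|\Delta_{k,jl}|\big\|_{q/2}\lesssim M^{-1/2}.\tag{15}$$
By (9), (13), and (15), both $F(S_k^{\rm G})$ and $F(S^*_k)$ are within $\preccurlyeq h$ of $\mu_k$, simultaneously for all $k$, with probability tending to one.

The function $v\mapsto\mathbb E\varphi(\sqrt vN)$ is nondecreasing, and its derivative is bounded below for $v\ge Q_{n,jj}/2$. Hence $\mu_n-\mu_k\gtrsim\operatorname{tr}(Q_n-Q_k)$. For a sufficiently large $K_0=K_0(p,q)$, the maxima of $F(S^{\rm G}_k)$ and $F(S^*_k)$ are therefore attained, with probability tending to one, in
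$$\mathcal K=\{k:\operatorname{tr}(Q_n-Q_k)\le n^{K_0\kappa}h\}=\{k_0,\dots,n\}.$$

We next show that, with probability tending to one,
$$\max_{k\in\mathcal K}\big(\|\Delta_n-\Delta_k\|_F+|\operatorname{diag}(\Delta_n-\Delta_k)|_2\big)+\|\Delta_n\|_{\rm op}\preccurlyeq\iota h,\qquad |\langle\Delta_n,Q_n\rangle_c|\preccurlyeq\iota h^2.\tag{16}$$

The residue class argument gives
$$\mathbb E\max_{k\in\mathcal K}(\Delta_n-\Delta_k)_{jl}^2\lesssim\frac1{Mn}\sum_{t>k_0}\mathbb E(B_{tj}^4+B_{tl}^4).$$
By interpolation, $\mathbb EB_{tj}^4\lesssim(\mathbb EB_{tj}^2)^a$ with $a=(q-4)/(q-2)$. By Jensen's inequality, the average of the display over all entries, or over the diagonal, is $\preccurlyeq M^{-1}h^a$. With (10), this bounds the first two terms of (16).

For the other two, split time into consecutive blocks of length $2L$, and let $A_i\succeq0$ be the contribution of block $i$ to $\hat Q_n$. Put $\omega=\max_i\operatorname{tr}A_i$. Then $\mathbb E\omega\lesssim M^{2/q-1}$ and $\mathbb E\|\hat Q_n\|_F\lesssim h$.

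Blocks of the same parity are independent, so we may symmetrize each parity class with random signs $\epsilon_i$. Since $A_i^2\preceq\omega A_i$,
$$\mathbb E_\epsilon\Big\|\sum_i\epsilon_iA_i\Big\|_{\rm op}^4\le\mathbb E_\epsilon\operatorname{tr}\Big(\sum_i\epsilon_iA_i\Big)^4\le3\Big\|\sum_iA_i^2\Big\|_F^2\le3\omega^2\|\hat Q_n\|_F^2 .$$
Also $0\le\langle A_i,Q_n\rangle_c\lesssim\omega h$, so $\sum_i\langle A_i,Q_n\rangle_c^2\lesssim\omega h^2\|\hat Q_n\|_F$. It follows that
$$\mathbb E\|\Delta_n\|_{\rm op}+h^{-1}\mathbb E|\langle\Delta_n,Q_n\rangle_c|\lesssim(M^{2/q-1}h)^{1/2}\le M^{1/q-1/4}h .$$
As $q>4$, this proves (16).

**Step 4 (The bootstrap law):** Define
$$T_G=\max_{k\in\mathcal K}F(G_k),\qquad U=\tfrac12\operatorname{avg}_jc_j\Delta_{n,jj},\qquad \hat\sigma^2=\tfrac12\|\Delta_n\|_c^2 .$$
We show that, conditionally on everything except the multipliers,
$$T^*(\hat R)^p-U\approx T_G+\hat\sigma N.\tag{17}$$

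Work on the event where (16) holds and where the $q/2$-power means of $\max_k|\Delta_{k,jl}|$, over all entries and over the diagonal, are at most $n^\kappa M^{-1/2}$. By (15), its probability tends to one.

For $v\in[0,1]$, let $(x^v_k)$ be centered Gaussian with independent increments and covariances $Q_k+v\Delta_k$. Then $x^0$ has the law of $G$, and $x^1$ has the conditional law of $S^*$. Put $\mu_k(v)=\mathbb EF(x_k^v)$ and
$$\Upsilon(v)=\mathbb E\,\Psi_y\Big(\big(F(x_k^v)-\mu_k(v)+\mu_k(1)+\sqrt{1-v^2}\,\hat\sigma N\big)_{k\in\mathcal K}\Big).$$
Let $J_{kk'}=\langle\varphi'(x_k^v),\Delta_{k\wedge k'}\varphi'(x^v_{k'})\rangle$. Gaussian interpolation gives
$$2\Upsilon'(v)=\mathbb E\sum_{k,k'}\partial_{kk'}\Psi_y\cdot\big(J_{kk'}-v\|\Delta_n\|_c^2\big)+\mathbb E\sum_k\partial_k\Psi_y\cdot\big\langle\operatorname{diag}\Delta_k,\ \varphi''(x_k^v)-\mathbb E\varphi''(x_k^v)\big\rangle .$$
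The second sum contributes $\preccurlyeq h^{-1}h^{\lambda/2}M^{-1/2}\le\iota$, by (13) and (10). By (12) and (16), $\|J_{kk'}-\mathbb EJ_{kk'}\|_r\preccurlyeq\iota h^2$.

It remains to compute the mean of $J_{kk'}$. With $i=k\wedge k'$, formula (14) gives
$$\mathbb EJ_{kk'}=\operatorname{avg}_{j,l}\,\Delta_{i,jl}\,(Q_i+v\Delta_i)_{jl}\,\chi_{jl}.$$
The Gaussian pairs defining $\chi_{jl}$ have covariance matrices within some $d_{jl}$ of $\operatorname{diag}(Q_{n,jj},Q_{n,ll})$, entrywise. Because $k,k'\in\mathcal K$, we have $\operatorname{avg}_{j,l}d_{jl}\preccurlyeq h$.

Two centered bivariate Gaussian laws whose covariances differ by $d$ can be coupled within $C\sqrt d$ in $L^2$. Hence $|\chi_{jl}-c_jc_l|\preccurlyeq\min(1,d_{jl}^{\lambda/2})$. Hölder's inequality with exponents $q/2$, $2$, and $2q/(q-4)$ now gives, for some fixed $a>0$,
$$\big|\mathbb EJ_{kk'}-\langle\Delta_i,Q_i+v\Delta_i\rangle_c\big|\preccurlyeq M^{-1/2}\,h\,h^a\le\iota h^2 .$$

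By (16), we may replace $\Delta_i$ by $\Delta_n$ at the same cost. Furthermore,
$$|\langle\Delta_n,Q_i\rangle_c|\lesssim|\langle\Delta_n,Q_n\rangle_c|+\|\Delta_n\|_{\rm op}\operatorname{tr}(Q_n-Q_i)\preccurlyeq\iota h^2 .$$
Thus $|\Upsilon'(v)|\preccurlyeq\iota$.

Finally,
$$\mu_k(1)-\mu_k(0)=\frac12\int_0^1\langle\operatorname{diag}\Delta_k,\mathbb E\varphi''(x_k^v)\rangle\,dv.$$
For $k\in\mathcal K$ we have $|\mathbb E\varphi''(x^v_k)-(c_j)_j|_2\preccurlyeq h^{\lambda/2}$. So this difference is within $\preccurlyeq\iota h$ of $U$. Together with (11) and Step 3, this proves (17).

We also interpolate between $G$ and $S^{\rm G}$, with no added noise and no recentering. By (7) and (9), the covariance differences are entrywise $\lesssim\iota h$. Hence (12) gives
$$\max_{k\in\mathcal K}F(S_k^{\rm G})\approx T_G.\tag{18}$$

**Step 5 (Gaussian approximation of the statistic):** Let $\mathbf S$ stack all the $S_k$ and all the window sums $\tilde B_t=M^{-1/2}B_t$. Up to an additive constant,
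$$U=(2L)^{-1}\sum_t\operatorname{avg}_jc_j\tilde B_{tj}^2 .$$
Let $U^{\rm G}$ be the same function of $\mathbf S^{\rm G}$. We show that
$$T(\hat R)^p-U\approx\max_{k\in\mathcal K}F(S_k^{\rm G})-U^{\rm G}.\tag{19}$$

**Step 5.1:** The key estimate is that, for deterministic $u\in\mathbb R^D$,
$$\|\langle\varphi'(S_k^v),u\rangle\|_r\preccurlyeq\sqrt h\,|u|_2,\qquad\text{where } S_k^v=\sqrt v\,S_k+\sqrt{1-v}\,S_k^{\rm G}.\tag{20}$$
Denote this inner product by $A$.

Apply Lemma B.2 to the function $x\mapsto\mathbb E\varphi'(\sqrt v\,x+\sqrt{1-v}\,S^{\rm G}_{kj})$ of the coordinate $S_{kj}$. Its Gaussian expectation is zero, so $|\mathbb E\varphi'(S^v_{kj})|\preccurlyeq n^{-1/2}h^{-1}\le\sqrt h$ by (7). This bounds $\mathbb EA$. Given $S_k$, the Gaussian fluctuations of $A$ are $\preccurlyeq\sqrt h|u|_2$ by the Poincaré inequality. It remains to bound the fluctuations given $S_k^{\rm G}$.

Group the inputs into consecutive blocks of length $L$. Let $d_i$ be the change in $S_k$ when block $i$ is resampled. The sequence $(d_i)$ is 2-dependent. Lemma B.1 and (8) give $\|d_{ij}\|_4\lesssim M^{-1/2}$, and $\|d_{ij}\|_r\lesssim\sqrt{h_0}$ for every fixed $r$.

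Put $P_i=\mathbb E[S_k\mid\text{block }i]$. Then $S_k-\sum_iP_i$ is a sum of boundary terms, each depending on two adjacent blocks. The coordinates of each boundary term have $L^2$ norm $O(n^{-1/2})$. To see this, let $t$ be at distance $a$ from the start of its block $i$. The coordinates of $\bar R_t-\mathbb E[\bar R_t\mid\text{block }i]$ have norm $O((1+a)^{1-\beta})$, which is summable in $a$. Also, $\mathbb E[\bar R_t\mid\text{block }i-1]$ is a conditional expectation of this difference.

Hence $d_i$ equals the change in $P_i$, up to a coordinatewise $L^2$ error $O(n^{-1/2})$. Bessel's inequality gives $\sum_i\operatorname{Cov}P_i\preceq\operatorname{Cov}S_k$, and so
$$\Big\|\sum_i\mathbb E\,d_i\otimes d_i\Big\|_F\lesssim\|\operatorname{Cov}S_k\|_F+M/n\lesssim h .$$
Rosenthal's inequality, within residue classes modulo 3, gives
$$\Big\|\sum_i(d_{ij}d_{il}-\mathbb Ed_{ij}d_{il})\Big\|_r\lesssim M^{-1/2}+M^{1/r}h_0\preccurlyeq h,\qquad \Big\|\sum_id_{ij}^4\Big\|_r\lesssim M^{-1}+M^{1/r}h_0^2\preccurlyeq h^2 .$$
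By Taylor's formula at $S_k^v$ and Minkowski's inequality,
$$\Big(\sum_i(A-A^{(i)})^2\Big)^{1/2}\preccurlyeq|u|_2\Big\|\sum_id_i\otimes d_i\Big\|_F^{1/2}+h^{-1/2}\operatorname{avg}_j|u_j|\Big(\sum_id_{ij}^4\Big)^{1/2},$$
where $A^{(i)}$ has block $i$ resampled. The right side has $L^r$ norm $\preccurlyeq\sqrt h|u|_2$. The Efron–Stein moment inequality completes the proof of (20).

**Step 5.2:** Apply Lemma B.2 with $[\![V]\!]=\max_j\|V_j\|_3$ to $H=\Psi_y((H_k)_{k\le n})$, where $H_k(\mathbf S)=F(S_k)-U$. Fix local directions $u,u',u''$ at $i$ and a point $x$ as in that lemma.

Let $x^\circ$ be $\mathbf S^v$ with all inputs within $2m$ of $i$ freshly resampled. Then $x^\circ$ has the law of $\mathbf S^v$ and is independent of the directions. Every coordinate of $x-x^\circ$ is $O(mb/\sqrt n)=O(\sqrt{h_0})$.

Condition on the directions and apply (20) at $x^\circ$. For the term $U$, note that only $O(L)$ window components of $u$ are nonzero. By (8), the coordinates of the window components of $x^\circ$ have $L^r$ norm $O(\sqrt{h_0})$. We obtain the conditional bound
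$$\big\|\max_k|\nabla H_k(x)[u]|\big\|_r\preccurlyeq\sqrt h\,|\bar u|_2 .$$
The bounds on $\varphi''$ and $\varphi'''$ give, pointwise,
$$|\nabla^2H_k[u,u']|\preccurlyeq|\bar u|_2|\bar u'|_2,\qquad |\nabla^3H_k[u,u',u'']|\preccurlyeq h^{-1/2}|\bar u|_3|\bar u'|_3|\bar u''|_3 .$$
By the chain rule and Hölder's inequality, Lemma B.2 applies with
$$K\preccurlyeq h^{-3}h^{3/2}+h^{-2}h^{1/2}+h^{-1}h^{-1/2}=3h^{-3/2}.$$
The resulting error is $\preccurlyeq\iota$ by (7). With (11) and Step 3, this proves (19).

**Step 6 (Removing the common shift):** The right side of (19) is a difference of convex functions, so Lemma B.3 does not yet apply. We construct a convex function $\Xi$ of a Gaussian vector, and a number $\sigma\lesssim M^{-1/2}$, such that
$$T(\hat R)^p-U\approx\Xi,\qquad T_G\approx\Xi+\sigma N.\tag{21}$$

**Step 6.1:** Write $\mathbf S^{\rm G}$ as a linear function of $g$. Put $F_k=F(S_k^{\rm G})$ for $k\in\mathcal K$, and
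$$F_0=U^{\rm G}=\tfrac12(g^\top\Omega g-\operatorname{Tr}\Omega).$$
Here $\Omega\succeq0$ and $\operatorname{Tr}\Omega\lesssim1$. Each matrix $(\operatorname{Cov}(B_{tj},B_{t'j}))_{t,t'}$ has absolute row sums $O(L)$, so $\|\Omega\|\lesssim1/M$.

Let $\theta=hM^{-1/12}$, and choose a grid of $O(1/\theta)$ times with spacing at most $n\theta$. At each grid time $k$, take the variables $\langle u,S^{\rm G}_k\rangle$, where $u$ runs over the eigenvectors of $\operatorname{Cov}S_k$ with eigenvalue above $\theta$. There are $O(h^2/\theta^2)$ of them per grid time. Let $\Pi$ be the projection onto the span of all these linear functionals of $g$, and put $\Pi^\perp=I-\Pi$. Then
$$\operatorname{rank}\Pi\lesssim h^2/\theta^3\le M^{3/4},\qquad \max_k\|\operatorname{Cov}(S_k^{\rm G}\mid\Pi g)\|_{\rm op}\lesssim\theta .$$
The second bound holds off the grid because the increment from the nearest grid time has covariance with trace $O(\theta)$.

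For $a\in\mathcal K\cup\{0\}$, put $\bar F_a=\mathbb E[F_a\mid\Pi g]$. Then
$$\|\bar F_0\|_2\lesssim(\operatorname{rank}\Pi)^{1/2}/M\lesssim\iota h.$$
We also have
$$\||\nabla F_a|\|_r\preccurlyeq h,\qquad \|\nabla^2F_a\,\Pi^\perp\|\preccurlyeq\sqrt{h\theta}\le\iota h.\tag{22}$$
For $a\in\mathcal K$, this follows from (13), the bound $\varphi''\preccurlyeq1$, and the bounds on the unconditional and conditional covariances of $S_a^{\rm G}$. For $a=0$, it follows from $\operatorname{Tr}\Omega^2\lesssim1/M$ and $\|\Omega\|\lesssim1/M$.

**Step 6.2:** Put $g^z=\Pi g+\Pi^\perp(zg+\sqrt{1-z^2}g')$ and
$$\Gamma_{ab}=\int_0^1\nabla F_a(g)\cdot\Pi^\perp\nabla F_b(g^z)\,dz .$$
By the covariance identity,
$$\Sigma_{ab}:=\mathbb E\Gamma_{ab}=\mathbb E\operatorname{Cov}(F_a,F_b\mid\Pi g),$$
so $\Sigma$ is positive semidefinite. By (22) and the Poincaré inequality in $(g,g')$, we have $\|\Gamma_{ab}-\Sigma_{ab}\|_r\preccurlyeq\iota h^2$.

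Let $\zeta\sim\mathcal N(0,\Sigma)$ be independent of $(g,g')$, and let $\Psi$ have bounded first and second derivatives. Apply the covariance identity conditionally on $\Pi g$ and $\zeta$, and integrate by parts in $\zeta$. This gives
$$\frac d{dv}\mathbb E\,\Psi\Big(\big(\bar F_a+\sqrt v\,(F_a-\bar F_a)+\sqrt{1-v}\,\zeta_a\big)_a\Big)=\frac12\,\mathbb E\sum_{a,b}\partial_{ab}\Psi\cdot(\Gamma_{ab}-\Sigma_{ab}).$$
This derivative is $\preccurlyeq\iota$ in absolute value for $\Psi(z)=\Psi_y((z_k-z_0)_{k\in\mathcal K})$ and for $\Psi(z)=\Psi_y((z_k)_{k\in\mathcal K})$. Using (18), (19), and $\bar F_0=o_P(h)$, we obtain
$$T(\hat R)^p-U\approx\Xi:=\max_{k\in\mathcal K}(\bar F_k+\zeta_k-\zeta_0),\qquad T_G\approx\max_{k\in\mathcal K}(\bar F_k+\zeta_k).\tag{23}$$
Each $\bar F_k$ is convex in $\Pi g$. Hence $\Xi$ is a convex function of the Gaussian vector $(\Pi g,\zeta)$.

**Step 6.3:** We show that subtracting $\zeta_0$ lowers all the covariances by the same nonnegative amount, up to negligible errors. Put
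$$\varpi=\frac1{2Mn}\sum_{t=1}^n\|V_t\|_c^2\lesssim\frac1M.$$
For a centered Gaussian pair, $\operatorname{Cov}(\varphi(x),x'^2)=\operatorname{Cov}(x,x')^2\,\mathbb E\varphi''(x)$. Therefore
$$\operatorname{Cov}(F_k,F_0)=\frac1{2n}\sum_t\operatorname{avg}_{j,l}\,\mathbb E\varphi''(S_{kj}^{\rm G})\,c_l\operatorname{Cov}(S_{kj},B_{tl})^2 .$$

By (4), the entries of $\operatorname{Cov}(S_k,B_t)$ are always $O(M^{-1/2})$. They equal those of $M^{-1/2}(V_t+O(1/L))$ for $L\le t\le k$, and they vanish for $t>k+2L$. For $k\in\mathcal K$ we also have
$$\operatorname{avg}_j|\mathbb E\varphi''(S^{\rm G}_{kj})-c_j|\preccurlyeq h^{\lambda/2},\qquad \frac1n\sum_{t>k}\|V_t\|_c^2\lesssim\operatorname{tr}(Q_n-Q_k)\preccurlyeq h .$$
Hence $|\operatorname{Cov}(F_k,F_0)-\varpi|\preccurlyeq M^{-1}h^{\lambda/2}\le\iota h^2$. Since also $|\operatorname{Cov}(\bar F_k,\bar F_0)|\preccurlyeq\iota h^2$, it follows that
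$$\max_{k\in\mathcal K}|\Sigma_{k0}-\varpi|\preccurlyeq\iota h^2 .$$

Next, $B_t$ and $B_{t'}$ are independent when $|t-t'|\ge L+m$. The weighted form of (3) gives
$$\Sigma_{00}\le\operatorname{Var}F_0=\frac1{2n^2}\sum_{t,t'}\|\operatorname{Cov}(B_t,B_{t'})\|_c^2\le\frac{L+m}{n^2}\sum_t\|V_t\|_c^2=2\varpi\Big(1+\frac mL\Big).$$

Set $\sigma^2=(2\varpi-\Sigma_{00})_+$. By the last two displays and (7), the Gaussian vectors $(\zeta_k-\zeta_0+\sigma N)_{k\in\mathcal K}$ and $(\zeta_k)_{k\in\mathcal K}$ have covariances that differ entrywise by $\preccurlyeq\iota h^2$. Gaussian interpolation, conditionally on $\Pi g$, turns (23) into (21).

**Step 7 (Comparison of quantiles):** By (21) and Lemma B.3(a), for fixed $1/2<u_1<u_2<1$,
$$y_{T(\hat R)^p-U}(u_1)\le y_{T_G}(u_2)+o(h).\tag{24}$$
By Lemmas B.4 and B.3(c), $T_G$ has spread $s$. Passing to subsequences, it suffices to prove part (a) in two cases.

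*Case 1: $s\sqrt M$ is bounded away from zero.* Then $h\asymp s$. Take $1/2<u_1<u_2<u_3<1-\alpha$. By (17), Lemma B.3(a), and the spread of $T_G$,
$$\hat q^{\,p}-U\ge y_{T_G}(u_3)-o_P(h)\ge y_{T_G}(u_2)+cs-o_P(h).$$
With (24), the rejection probability is at most $1-u_1+o(1)$. Let $u_1\uparrow1-\alpha$.

*Case 2: $s\sqrt M\to0$.* Then $h\asymp M^{-1/2}$. The Poincaré inequality, (14), and $\varphi''(x)\lesssim1+|x|^p$ give $\operatorname{Var}F(G_n)\lesssim s^2$. By (6), $T_G=\mu_n+o_P(h)$. Thus (24) and (17) give, for some fixed $z>0$,
$$T(\hat R)^p-U\le\mu_n+o_P(h),\qquad \hat q^{\,p}-U\ge\mu_n+z\hat\sigma-o_P(h).$$

It remains to bound $\hat\sigma$ from below. For a small constant $c_1>0$, consider the pairs with $|t-t'|\le c_1L$. Lemma B.1 gives $\mathbb E\langle B_t,B_{t'}\rangle=\operatorname{tr}V_t+O(\sqrt{c_1})$. The average of $\langle B_t,B_{t'}\rangle$ over these pairs therefore has mean bounded away from zero. Its variance is $O(1/M)$, because the terms are bounded in $L^2$ and have dependence range $O(L)$.

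There are $\asymp nL$ such pairs. By Cauchy–Schwarz, with probability tending to one,
$$\|\hat Q_n\|_F^2=\frac1{n^2}\sum_{t,t'}\langle B_t,B_{t'}\rangle^2\gtrsim\frac1M.$$
Hence $\hat\sigma\gtrsim\|\hat Q_n\|_F-s\gtrsim h$, and the rejection probability tends to zero. This proves (a).

For (b) and (c), note that $U$, $\hat\sigma$, and $\sigma$ are all $O_P(M^{-1/2})$. Fix $1-\alpha<u<u'<1$, and let $d_n\sqrt M\to\infty$. We have $y_{T_G}(u')\ge y_{T_G}(u)+cs$, and any $o(h)$ term is eventually smaller than $cs/4+d_n$. So (17) and (21) give
$$\mathbb P\big(\hat q^{\,p}\le y_{T_G}(u)+cs/4+2d_n\big)\to1,$$
$$\mathbb P\big(T(\hat R)^p\ge y_{T_G}(u)+cs/2-2d_n\big)\ge1-u'-o(1).$$

If $D=o(M)$, then $s\sqrt M\to\infty$ and we may take $d_n=o(s)$. Letting $u'\downarrow1-\alpha$ and using (a) proves (b).

For (c), take $d_n=o(a_n)$. By Markov's inequality, with probability at least $3/4$, half of the $|G_{nj}|$ exceed a fixed positive constant. Hence $y_{T_G}(u)\gtrsim1$. Multiplying the upper bound for $\hat q^{\,p}$ by $(1-a_n)^p$ therefore lowers it by more than $4d_n$ for large $n$. Letting $u'\downarrow1-\alpha$ proves (c). □

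### C.2 Proof of Proposition 3.1

Coordinatewise, $\hat R-R=\varepsilon w^g+\xi w^f+w^fw^g$. For each $i$, the products $\varepsilon_{tji}w^g_{tj}$ are martingale differences with $L^p$ norm at most $\vartheta_i\|w^g_{tj}\|_p$. Applying Burkholder's inequality and summing over $i$ gives, for every interval $I$,
$$\Big\|\max_k\Big|\sum_{t\in I,\,t\le k}\varepsilon_{tj}w^g_{tj}\Big|\Big\|_p\lesssim\Big(\sum_{t\in I}\|w^g_{tj}\|_p^2\Big)^{1/2}.$$
By (5), this term contributes $O(\delta^g)$ to $\mathbb E\rho_n$. The second term likewise contributes $O(\delta^f)$.

Let $V=w^fw^g$. The triangle inequality gives $T(V)\le n^{-1/2}\sum_t|V_t|_p$. The coefficient of $V_t$ in $\sqrt n\,S_k^*(V)$ is $L^{-1/2}$ times a partial sum of at most $L$ multipliers. Doob's inequality therefore gives $\mathbb E^*T^*(V)\le2n^{-1/2}\sum_t|V_t|_p$. So this term contributes at most $3\sqrt n\,\delta^{fg}$. □

### C.3 Proof of Proposition 4.1

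Let $Z$ be constant and let the regression functions be known to be zero, so that $\hat R=R$. In both examples, the $2D$ series $(\varepsilon_{tj})_t$ and $(\xi_{tj})_t$ are independent and identically distributed.

Let $\Omega_{tt'}=n^{-1}\operatorname{Cov}(B_{t1},B_{t'1})$. Given the multipliers, the coordinates of $S^*_n$ are iid. Their unconditional fourth moments are bounded. Hence
$$\mathbb E\big(|S_n^*|_2^2-e^\top\Omega e\big)^2\lesssim1/D,\qquad \operatorname{Var}(e^\top\Omega e)=2\operatorname{Tr}\Omega^2\lesssim1/M .$$

(a) Let each error series have the form $(\eta_t+\eta_{t-1})/\sqrt2$, with iid signs $\eta_t$. Then $R_{tj}$ has variance 1 and lag-one covariance $1/4$. Therefore
$$|S_n|_2^2=\frac32-\frac1{2n}+O_P(D^{-1/2}),\qquad |S_n^*|_2^2=\frac32-\frac1{2L}+O_P(D_*^{-1/2}).$$
Apply (6) conditionally on the data. Since $L^2=o(D_*)$, with probability tending to one,
$$\hat q^{\,2}\le\frac32-\frac1{4L}<T(R)^2.$$

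(b) Let the errors be iid signs. Inequality (6) holds for all symmetric independent increments, so $T(R)^2=1+O_P(D^{-1/2})$.

Here $\Omega_{tt'}=n^{-1}(1-|t-t'|/L)_+$. Thus $\operatorname{Tr}\Omega=1$, $\operatorname{Tr}\Omega^2\asymp1/M$, and $\|\Omega\|\lesssim1/M$. By Lyapunov's theorem, $e^\top\Omega e$ is asymptotically normal after standardization. Since $M=o(D)$ and $\alpha<1/2$, we get $\hat q^{\,2}\ge1+cM^{-1/2}>T(R)^2$ with probability tending to one. □

### C.4 Proof of Theorem A.1

For martingale differences $d_t$ in dimension at most $D^2$, and for $r\in\{2,4\}$,
$$\Big\|\max_k\Big|\sum_{t\le k}d_t\Big|_\infty\Big\|_r\lesssim\sqrt\ell\,\Big(\sum_t\big\||d_t|_\infty\big\|_r^2\Big)^{1/2}.\tag{25}$$
This is the martingale moment inequality in 2-smooth spaces [Pin94], applied to the equivalent norm with exponent $\ell+2$. Consequently, Lemma B.1 holds in the maximum norm with an extra factor $\sqrt\ell$.

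Replace $R_t$ by $\bar R_t=\mathbb E[R_t\mid\eta_{t-L},\dots,\eta_t]$, without clipping. By (25) and (2), this changes $T$ and $T^*$ by $O_P(\ell\Lambda L^{1-\beta})=o_P(\tau)$. Define $Q_k$, $\Delta_k$, and $G$ as before. Relation (9) holds with an extra factor $\Lambda^2$. Since $\||B_t|_\infty\|_4\lesssim\sqrt\ell\,\Lambda$, applying (25) within residue classes modulo $2L$ gives
$$\mathbb E\max_{k,j,l}|\Delta_{k,jl}|\lesssim\ell^{3/2}\Lambda^2M^{-1/2}.$$

Fix $a\in(0,1)$. For $p<\infty$, approximate $|x|_p$ within $a\tau$ by
$$\nu(x)=(\operatorname{avg}_jz_j^p)^{1/p},\qquad z_j=(x_j^2+a^2\tau^2)^{1/2}.$$
For $1\le i\le3$, the partial derivatives of $\nu^p$ of order $i$ have absolute sum
$$\lesssim\operatorname{avg}_jz_j^{p-i}\le(a\tau)^{1-i}\nu^{p-1}.$$
Since $\nu\ge a\tau$, the chain rule bounds the corresponding sum for $\nu$ by $C(a\tau)^{1-i}$. Now take a smooth maximum over $k$. For $p=\infty$, take a smooth maximum over all the $\pm x_{kj}$ directly.

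Composing with $\psi_0$ gives smoothed indicators of resolution $O(a\tau)$, whose derivative sums of order $i$ are at most $C_a\ell^{i-1}\tau^{-i}$. Apply Lemma B.2 with $[\![V]\!]=\||V|_\infty\|_3$, followed by Gaussian interpolation. The expectations of these indicators under $S$, under $G$, and conditionally under $S^*$ then differ by
$$O_P\Big(\ell^2(\Lambda/\tau)^3n^{-1/2}+\ell^{5/2}(\Lambda/\tau)^2(L^{-1}+M^{-1/2})\Big).$$
This tends to zero by (2), because $L^{-1}+M^{-1/2}\ge n^{-1/3}$.

Since $a$ is arbitrary, the laws of $T(\hat R)/\tau$ and $\max_k|G_k|_p/\tau$, and the conditional law of $T^*(\hat R)/\tau$, are within Lévy distance $o_P(1)$ of each other. For every $u<1-\alpha$, it follows that $\hat q+\tau\ge y_{T(\hat R)}(u)$ with probability tending to one. This proves the first claim.

Under the additional conditions, $\min_jQ_{n,jj}$ is bounded away from zero. Nazarov's inequality [CCK17, Lemma A.1] then gives $\mathbb P(y<|G_n|_\infty\le y+d)\lesssim d\sqrt\ell$ for all $y$ and $d>0$. Thus $|G_n|_\infty$ has spread $\ell^{-1/2}$, and by Lemma B.3(c) so does $\max_k|G_k|_\infty$. Since $\tau=o(\ell^{-1/2})$, comparing quantiles on both sides of $1-\alpha$ proves the second claim. □
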